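# Cherry probabilities and generic identifiability of the species tree under the multispecies coalescent model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two taxa form a cherry on an unrooted gene tree when one edge separates them from all other taxa. We ask how much of a species tree is determined by the probabilities of these $\binom n2$ events under the multispecies coalescent, with one gene sampled per taxon. We show that for every binary species tree on $n\ge5$ taxa with generic edge lengths, they determine the rooted topology and all internal edge lengths. Earlier work used the probabilities of all splits to obtain the rooted topology alone, with one possible 6-taxon exception.

## 1. Introduction

Incomplete lineage sorting causes gene trees to differ from each other and from the species tree. Under the multispecies coalescent model this variation is informative: on five or more taxa, the distribution of unrooted topological gene trees determines the rooted species tree and its internal edge lengths [ADR11a]. That distribution is far too large to estimate for many taxa, so one would like to know which summaries of it carry the same information.

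Clade probabilities generically determine the rooted topology [ADR11b]. Expected internode distances, which are sums of split probabilities, determine the unrooted topology [ADR16]. The closest work to ours is that of Allman, Degnan and Rhodes [ADR17]. They proved that split probabilities generically determine the rooted topology on five or more taxa, except possibly for the 6-taxon trees with three 2-clades. Their proof rests on linear invariants, and those for a clade of $m$ taxa have $2^{m-1}$ terms. They do not address the identifiability of edge lengths.

Here we ask whether the *smallest* non-trivial splits already suffice. Suppose we record only which pairs of taxa are cherries on each gene tree. This seems to say little about deep relationships, and still less about the root. To our knowledge the question has not been considered before.

We show that, generically, nothing is lost. For a binary species tree on $n\ge5$ taxa, with edge lengths outside a set of measure zero, the cherry probabilities determine the rooted topology and every internal edge length (Theorem 5.6). Compared with [ADR17], this replaces $2^{n-1}-n-1$ probabilities by $\binom n2$, adds the edge lengths, and removes the exception. Five taxa are necessary, since with four even the full unrooted gene tree distribution does not locate the root [ADR11a]. Unlike the argument of [ADR17], ours does not supply explicit tests.

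The usual tools are unavailable. The invariants for large clades involve splits we do not observe, and deleting a taxon creates new cherries, which prevents a direct reduction to small trees. We use instead the classical idea of studying an algebraic variety through the lines it contains. Varying the edge above a 2-clade of the species tree moves the cherry probabilities along a line, and we show that two trees with the same cherry probabilities on an open set of parameters must share these lines.

Section 2 fixes notation. Section 3 linearizes the model at the star tree and reduces the problem to a comparison of two parameterizations. Section 4 studies the lines, and Section 5 proves the main theorem by working from the leaves to the root. Appendix A treats five taxa, and Appendix B contains two rank computations.

## 2. Notation

Let $\mathcal X$ be a set of $n\ge5$ taxa, and $\psi$ a rooted binary tree on $\mathcal X$. One gene is sampled per taxon, and is denoted by the same letter. A clade $E$ of $\psi$ is *non-trivial* if $2\le |E|<n$, and is a *cherry* of $\psi$ if $|E|=2$. The edge above $E$ is its *stem*. Two clades are *siblings* if their stems have the same upper node.

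For each of the $n-2$ non-trivial clades, let $\lambda_E$ be the length of its stem in coalescent units, and set $X_E=e^{-\lambda_E}$. Allowing $X_E\in[0,1]$ includes non-binary trees and infinite edges. The point $\mathbf 1$, where every $X_E=1$, is the *star point*.

We write $Sp(S)$ for the event that the unrooted gene tree displays the split $S\,|\,\mathcal X\smallsetminus S$. The *cherry probabilities* are
$$q_{xy}=\mathbb P(Sp(xy)).$$
They are polynomials in the $X_E$, and define a map $F_\psi:\mathbb C^{n-2}\to\mathbb C^{\binom n2}$.

Put $\partial_E=\partial/\partial\lambda_E=-X_E\,\partial/\partial X_E$. Tangent vectors are written $v=\sum v_E\partial_E$, and $vf$ is the derivative of $f$ along $v$. *Generic* means outside a proper algebraic subset.

## 3. Basic observations

One consequence of split compatibility will be used throughout. Suppose some taxon other than $x,y$ lies outside the clade $E$. Then $Sp(xy)$ requires that, on and below the stem of $E$, the lineages $x$ and $y$ either stay uncoalesced or coalesce first with each other.

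### 3.1. Small trees and star trees

On four taxa, if the unrooted species tree has internal edge length $-\log U$, the matching split has probability $1-2U/3$, and the other two have probability $U/3$. Specializing the 5-taxon formulas of [ADR17, Table 2], with $U=e^{-u}$ and $V=e^{-v}$, gives
$$((x_1,x_2,x_3,x_4){:}u,\ y):\qquad q_{x_1x_2}=\tfrac29-\tfrac1{45}U^6,\qquad q_{x_1y}=\tfrac16+\tfrac1{30}U^6,\tag{1}$$
$$((x_1,x_2,x_3){:}u,\ (y_1,y_2){:}v):\qquad q_{x_1x_2}=\tfrac13-\tfrac2{15}U^3V,\qquad q_{x_1y_1}=\tfrac16UV+\tfrac1{30}U^3V.\tag{2}$$

On a star tree with $m\ge3$ taxa, every cherry probability equals
$$\pi_m=\frac{2}{3(m-1)}+\frac{8}{m(m-1)^2(m-2)},\tag{3}$$
by [ZDS11, Lemma 6.2].

**Lemma 3.1.** *For $m\ge4$,*
$$(m-1)\pi_m\le1,\qquad \frac1{\pi_m}-\frac1{\pi_{m-1}}>1,\qquad \pi_{m+1}\pi_{m-1}>\pi_m^2 .$$

*Proof.* The sequence $s_m=(m-1)\pi_m$ is decreasing, and $s_4=1$. Hence $(m-1)/s_m-(m-2)/s_{m-1}>1/s_m\ge1$. Both terms of (3) are strictly log-convex in $m$, so their sum is too. ∎

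### 3.2. Linearization at the star point

Set $p=\pi_{n-1}$ and $\alpha=p/(1+p)$. For an array $w=(w_{xy})$ indexed by unordered pairs of taxa, let $r_x=\sum_{y\ne x}w_{xy}$, and let $W$ be the sum of all entries. Define
$$\Lambda(w)_{xy}=(1+p)w_{xy}-p(r_x+r_y)+(p-\pi_n)W.$$
The *array of* a tangent vector $v$ is $w_{xy}=\sum_{E\ni x,y}v_E$. It determines $v$, and it vanishes on pairs separated by the root.

**Lemma 3.2.**

1. *At the star point, $vF_\psi=\Lambda(w)$, where $w$ is the array of $v$.*
2. *If $W=0$ and $\Lambda(w)_{ay}=0$ for all $y\neq a$, then $r_a=0$ and $w_{ay}=\alpha r_y$ for all $y\neq a$.*
3. *The kernel of $\Lambda$ consists of the constant arrays. Hence $F_\psi$ is an immersion at $\mathbf 1$, and any permutation of the taxa fixing $\Lambda(w)$ fixes $w$.*

*Proof.* To first order in the edge lengths, at most one pair $\{s,t\}$ coalesces below the root, and it does so with probability $w_{st}$. The probability of $Sp(xy)$ then changes from $\pi_n$ to $1$ if $\{s,t\}=\{x,y\}$, to $p$ if the pairs are disjoint, and to $0$ otherwise. The pairs disjoint from $\{x,y\}$ have total weight $W-r_x-r_y+w_{xy}$. This proves part 1.

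In part 2 we have $w_{ay}=\alpha(r_a+r_y)$. Summing over $y$ and using $\sum_x r_x=0$ gives $r_a=\alpha(n-2)r_a$. Since $\alpha(n-2)<1$ by Lemma 3.1, $r_a=0$.

Conditioning on the first coalescence gives $\binom n2\pi_n=1+\binom{n-2}2p$, so $\Lambda$ kills constants. Conversely, if $\Lambda(w)=0$, subtract a constant to make $W=0$ and apply part 2 to every taxon. The last assertion holds because $\Lambda$ commutes with permutations, and permutations preserve $W$. ∎

### 3.3. Overlaps

An *overlap* of two rooted binary trees $\psi,\psi'$ is an analytic diffeomorphism $X\mapsto X'$, from an open box $\Omega\subset(0,1)^{n-2}$ onto an open subset of $(0,1)^{n-2}$, such that $F_\psi(X)=F_{\psi'}(X')$. It is *trivial* if $\psi'=\psi$ and $X'=X$.

We regard $X$ and $X'$ as two coordinate systems on $\Omega$, with vector fields $\partial_E$ and $\partial'_E$. After shrinking $\Omega$, the roles of the two trees can be exchanged.

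**Lemma 3.3.** *Suppose every overlap on $\mathcal X$ is trivial. Then for generic $X\in(0,1)^{n-2}$, the equation $F_\psi(X)=F_{\psi'}(X')$ with $X'\in[0,1]^{n-2}$ implies $(\psi',X')=(\psi,X)$.*

*Proof.* We use standard facts on semialgebraic sets [BCR98]. The set of $X$ for which the conclusion fails is semialgebraic. If it lies in no proper algebraic subset, it has nonempty interior.

By Lemma 3.2, each $F_{\psi'}$ is generically an immersion. The points of $[0,1]^{n-2}$ that lie on the boundary, or at which $F_{\psi'}$ is not an immersion, therefore have an image of dimension less than $n-2$. For generic $X$, the point $F_\psi(X)$ avoids these images.

So for some $\psi'$ and an open set of $X$, there is a solution $(\psi',X')\ne(\psi,X)$ with $X'$ interior and both maps immersive. Choose $X'$ as a semialgebraic function of $X$. It is analytic on a smaller open set, and its derivative is invertible by the chain rule. This gives a non-trivial overlap. ∎

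**Lemma 3.4.** *If $\psi$ and $\psi'$ have an overlap, they have the same cherries.*

*Proof.* Let $\{a,\bar a\}$ be a cherry of $\psi'$. Transposing $a$ and $\bar a$ fixes $F_{\psi'}$; these are the cherry-swapping invariants of [ADR17]. The transposition thus fixes $F_\psi$ on $\Omega$, and hence identically. By Lemma 3.2 it fixes the array of every $\partial_E$. So each non-trivial clade of $\psi$ contains both of $a,\bar a$ or neither, and $\{a,\bar a\}$ is a cherry of $\psi$. ∎

## 4. Lines of cherry probabilities

In this section $n\ge6$. Let $A=\{a,\bar a\}$ be a cherry of $\psi$. The map $F_\psi$ is affine in $X_A$. The vector
$$H=\big(1-q_{a\bar a},\ (q_{ay})_{y\notin A}\big)$$
vanishes at $X_A=0$, so $\partial_AH=-H$. In general this is too few equations to single out the direction $\partial_A$, and we supplement it using a second clade.

Let $C$ be a leaf $\{c\}$ or a cherry $\{c,\bar c\}$ disjoint from $A$, and put $Z=\mathcal X\smallsetminus(A\cup C)$. Define a vector $\Delta$, indexed by $Z\cup\{*\}$, by
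$$\Delta_z=q_{az}-q_{cz},\qquad \Delta_*=\begin{cases}q_{ac}-q_{a\bar a}&\text{if }|C|=1,\\ q_{c\bar c}-q_{a\bar a}&\text{if }|C|=2.\end{cases}$$

Call a clade *separating* if it properly contains one of $A,C$ and is disjoint from the other. Thus $A$ and $C$ are siblings exactly when there is no separating clade. Let $\Pi\subseteq\mathbb C^{n-2}$ be defined by $X_E=1$ for all separating $E$. Set $\eta=X_A-X_C$, with the convention $X_C=1$ if $C$ is a leaf.

Consider the tree obtained by contracting the stems of $A$, $C$ and all separating clades, and then deleting $\bar a$. On this tree, let $g_z$ be the probability of $Sp(az)$. Let $g_*=1$ if $|C|=1$, and $g_*=1-\mathbb P(Sp(ac))$ if $|C|=2$. Conditioning on the coalescences in the stems of $A$ and $C$ shows that
$$\Delta=\eta\,g\quad\text{on }\Pi,\tag{4}$$
where $g$ involves neither $X_A$ nor $X_C$.

**Lemma 4.1.** *At the star point, the vector $g=-\partial_A\Delta$ and the vectors $\partial_E\Delta$, for $E$ separating, are linearly independent.*

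*Proof.* Suppose a combination $v$ of $\partial_A$ and these $\partial_E$ has $v\Delta=0$, and let $w$ be its array. Then $\Lambda(w)$ is fixed by the permutation exchanging $a$ with $c$, and also $\bar a$ with $\bar c$ if $|C|=2$. By Lemma 3.2, so is $w$. Thus
$$0=w_{az}-w_{cz}=\sum_{E\ni z}\pm v_E\qquad(z\in Z).$$
The sets $E\cap Z$ are nonempty and form two strict chains with disjoint unions, so every $v_E=0$. Then $v_A=w_{a\bar a}$ equals $w_{c\bar a}$ or $w_{c\bar c}$, which is zero. ∎

The next proposition is proved in Appendix B.

**Proposition 4.2.** *At a generic point of $\Pi$, the only tangent vector $v$ to $\mathbb C^{n-2}$ with $vH=0$ and $v\Delta\in\mathbb C\Delta$ is $v=0$.*

Here $v$ need not be tangent to $\Pi$. This allows us to compare different topologies.

**Proposition 4.3.** *Suppose $\psi$ and $\psi'$ have an overlap. Let $A$ be a cherry of $\psi'$ whose sibling $C$ on $\psi'$ has at most two taxa. Then $A$ and $C$ are siblings on $\psi$, and $\partial'_A=\partial_A$ on $\Omega$.*

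*Proof.* By Lemma 3.4, $A$ and $C$ are clades of $\psi$. Let $s$ be the number of separating clades on $\psi$.

Since open real sets are Zariski dense, the images of $F_\psi$ and $F_{\psi'}$ have the same Zariski closure $\mathcal V$, which is irreducible of dimension $n-2$. Choose a dense Zariski-open $\mathcal V_0\subseteq\mathcal V$ consisting of smooth points in the image of $F_{\psi'}$, such that at all their preimages $F_{\psi'}$ is an immersion and $X'_A\ne0$.

By Lemma 3.2, $F_\psi$ embeds a small complex neighborhood $N$ of $\mathbf 1$ as a closed submanifold $M$ of a ball $\mathbb B$ around $F_\psi(\mathbf 1)$. By Lemma 4.1, if $N$ is small enough then
$$\dim\big(M\cap\{\Delta=0\}\big)\le n-3-s.\tag{5}$$
Choose $x_0\in N\cap\Pi$ satisfying Proposition 4.2, with $\Delta_*(x_0)\neq0$. Take it so close to $\mathbf 1$ that it stays in $N$ when $X_A$ is reset to $X_C$. Varying $X_A$ from $x_0$ traces a line $\ell_0\subset\mathcal V$. By (4), $\Delta_*$ is non-constant on $\ell_0$, and its zero lies in $\mathbb B$.

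Now take $x$ near $x_0$ with $F_\psi(x)=F_{\psi'}(x')\in\mathcal V_0$. Near this point $\mathcal V$ coincides with $M$. Varying $X'_A$ from $x'$ traces a line $\ell\subset\mathcal V$, an open piece of which lies in $M$. As $\ell\cap\mathbb B$ is connected, the identity theorem gives $\ell\cap\mathbb B\subset M$.

Let $v$ be the tangent vector at $x$ with $vF_\psi=\partial'_AF_{\psi'}(x')$. On $\psi'$ equation (4) holds everywhere, so
$$vH=-H,\qquad v\Delta\wedge\Delta=0.$$
At $x_0$ this linear system has an injective coefficient map and the solution $\partial_A$. Hence $v\to\partial_A$ and $\ell\to\ell_0$ as $x\to x_0$. For $x$ close enough to $x_0$, therefore, $\Delta_*$ has a unique zero on $\ell$, and that zero lies in $\mathbb B$, hence in $M$. By (4) for $\psi'$, it is the point where $X'_A=X'_C$, and all of $\Delta$ vanishes there.

The same holds for all parameter values near $x'$. So $F_{\psi'}$ maps a nonempty open subset of the hyperplane $\{X'_A=X'_C\}$ into $M\cap\{\Delta=0\}$. This hyperplane contains the star point, so $F_{\psi'}$ is generically an immersion on it, and the image has dimension $n-3$. Comparing with (5) gives $s=0$.

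Thus $\Pi=\mathbb C^{n-2}$. On $\Omega$, the field $v=\partial'_A-\partial_A$ satisfies $vH=0$, and $v\Delta\in\mathbb C\Delta$ wherever $\Delta\ne0$. By Proposition 4.2 it vanishes on a dense subset of $\Omega$, hence everywhere. ∎

## 5. Identifiability of the metric species tree from cherry probabilities

Until Theorem 5.6, fix an overlap of $\psi$ and $\psi'$ with $n\ge6$. Call a non-trivial clade $L$ *settled* if

- $L$ is a clade of both trees, with the same subtree below it;
- $X'_E=X_E$ for all non-trivial clades $E\subsetneq L$;
- $\partial'_E=\partial_E$ for all non-trivial clades $E\subseteq L$.

If $L$ is settled, the coordinates $X'_E$ with $E\not\subseteq L$ do not depend on the variables of $L$ and its subclades. Neither does the ratio
$$\varphi_L=X'_L/X_L>0.$$
This ratio is also independent of the variables of any settled clade disjoint from $L$.

Proposition 4.3 settles cherries with small siblings. The following companion is proved in Appendix B.

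**Proposition 5.1.** *Suppose the sibling on $\psi$ of a cherry $A$ is settled and has at least three taxa. Then $A$ is settled.*

A settled clade can be replaced by a few leaves. The recursion behind this tracks numbers of lineages, as in [MBR16] and [ADR17, Appendix C].

Let $L$ be settled, and let $x,y$ be taxa such that some third taxon lies outside $L$. Put $i=|L\cap\{x,y\}|$. Replace $L$ and its stem by $k$ leaves attached to its parent, among them those of $x,y$ that lie in $L$. Denote the resulting probability of $Sp(xy)$ by $Q_{xy}(k)$ for $\psi$, and by $Q'_{xy}(k)$ for $\psi'$.

**Lemma 5.2.** *With $\varphi=\varphi_L$, the following hold on $\Omega$:*
$$\begin{array}{lll}
i=0:& Q(1)=Q'(1), & Q(2)=(1-\varphi)Q'(1)+\varphi Q'(2);\\[2pt]
i=1:& Q(2)=\varphi Q'(2), & Q(3)=\varphi^3Q'(3)+\frac12(\varphi-\varphi^3)Q'(2)\ \text{ if }|L|\ge3;\\[2pt]
i=2:& Q(2)=1-\varphi+\varphi Q'(2)\ \text{ if }|L|=2,\quad & Q(3)=\frac13(1-\varphi^3)+\varphi^3Q'(3)\ \text{ if }|L|\ge3.
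\end{array}$$

*Proof.* Fix the variables outside $L$. The identity $F_\psi=F_{\psi'}$ is then polynomial in the remaining variables, so it holds for all their values. Set $X_E=1$ for $E\subsetneq L$.

Along the stem of $L$, consider the Markov chain that leaves state $k$ at total rate $\binom k2$. It moves to $k-1$ at rate $\binom{k-i}2$, to an absorbing state "success" at rate $\binom i2$, and otherwise to an absorbing state "failure". Let $G$ be its generator, and give $Q$ and $Q'$ the values $1$ and $0$ at these two states. For all $\lambda$,
$$(e^{\lambda G}Q)(|L|)=(e^{(\lambda-\log\varphi)G}Q')(|L|).$$
So $D=Q-e^{-(\log\varphi)G}Q'$ satisfies $(G^jD)(|L|)=0$ for all $j\ge0$, and vanishes at the absorbing states. Taking $j=0,1,2,\dots$ shows that $D$ vanishes at every state reachable from $|L|$. Thus
$$Q(k)=\big(e^{-(\log\varphi)G}Q'\big)(k)\qquad\text{for }k=|L|\text{ and for }i<k<|L|.\tag{6}$$
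The stated formulas are the cases $k\le3$. ∎

For two disjoint settled clades $L,R$, the argument applies to each in turn. We then write $Q_{xy}(k,l)$ when $L$ and $R$ are replaced by $k$ and $l$ leaves.

**Lemma 5.3.** *Let $L,R$ be siblings on $\psi$, with $L$ settled and $R$ either settled or a leaf. Then $L,R$ are siblings on $\psi'$.*

*Proof.* Suppose not. Then on $\psi'$, one of the two clades has a sibling $T$ disjoint from both. Let $E$ be the union of that clade with $T$, set $U=X'_E$, and choose $z\in T$.

We derive identities involving only $\psi'$. Since they hold on an open set of values of $X'$, they hold identically and may be specialized.

*Case 1: $R$ is settled.* By symmetry assume $L\subset E$. Take $a\in L$ and $c\in R$. Exchangeability on $\psi$ gives
$$Q_{az}(2,1)-Q_{az}(2,2)=Q_{cz}(1,2)-Q_{cz}(2,2).$$
By Lemma 5.2, each side is $\varphi_L\varphi_R$ times the same expression in $Q'$. So the equation also holds for $Q'$.

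Work on $\psi'$ with $L,R$ replaced by leaves $a,\bar a$ and $c,\bar c$. Let $P(xy;u)$ be the probability that both $Sp(xy)$ and $Sp(xyu)$ occur. The left side is the probability that $a,z$ form a cherry after $c$ is deleted but not before, which is $P(ac;z)+P(cz;a)$. Likewise the right side is $P(ac;z)+P(az;c)$. Hence $P(cz;a)=P(az;c)$.

The first of these events requires $a$ and $z$ to leave the stem of $E$ uncoalesced. At least three lineages then leave it, so the probability is $O(U^3)$ as $U\to0$. The second event has positive conditional probability when just two lineages leave, one of them $\{a,z\}$. Its probability is thus at least a constant times $U$, a contradiction.

*Case 2: $R=\{b\}$.* Take $a,\bar a\in L$ and write $\varphi=\varphi_L$. On $\psi$ we have $Q_{ay}(2)=Q_{by}(2)$ for every $y\notin L\cup R$. By Lemma 5.2,
$$\frac1\varphi=1+\frac{Q'_{ay}(2)-Q'_{by}(2)}{Q'_{by}(1)}.\tag{7}$$
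Similarly, $Q_{a\bar a}(k)=Q_{ab}(k)$ gives
$$1-\varphi+\varphi Q'_{a\bar a}(2)=\varphi Q'_{ab}(2)\qquad\text{if }|L|=2,\tag{8}$$
$$\tfrac13(1-\varphi^3)+\varphi^3Q'_{a\bar a}(3)=\varphi^3Q'_{ab}(3)+\tfrac12(\varphi-\varphi^3)Q'_{ab}(2)\qquad\text{if }|L|\ge3.\tag{9}$$
Using (7) with $y=z$, we regard $\varphi$ as a rational function of $X'$. There are three possibilities.

(a) *Some taxon $y$ lies outside $L\cup R\cup T$.* Equation (7) for $y$ and for $z$ gives
$$\big(Q'_{az}(2)-Q'_{bz}(2)\big)Q'_{by}(1)=\big(Q'_{ay}(2)-Q'_{by}(2)\big)Q'_{bz}(1).$$
Set $U=0$, keeping the other variables in $(0,1)$. Each of these probabilities is then positive if its two taxa are on the same side of the stem of $E$, and zero otherwise. Exactly one side of the equation vanishes, a contradiction.

In the other two cases we fix $U\in(0,1)$ and, if $|T|\ge2$, let $X'_T\to0$. In (8) and (9), $T$ then contributes one lineage. If $|T|\geq 2$, all three events in (7) require $z$ to leave the stem of $T$ uncoalesced. Conditioned on this, $T$ contributes exactly two lineages with probability tending to $1$. Below, $\varphi$ denotes the limiting value.

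(b) *$\psi'=((L,T),b)$.* If $|T|=1$, then (7) gives $\varphi=1$. If $|T|\ge2$, then (7) and (1) give $1/\varphi=1+(1-U^6)/6$, so $0<\varphi<1$.

If $|L|=2$, then $|T|\ge2$, while (8) reads $1-\varphi+\varphi/3=\varphi/3$. If $|L|\ge3$, then (9) and (1) give
$$\tfrac16(2-\varphi-\varphi^3)+\tfrac1{18}\varphi^3(1-U^6)=0.$$
Both are impossible.

(c) *$\psi'=(L,(b,T))$.* Here $|T|\ge2$ by Lemma 3.4. Equations (7) and (2) give $1/\varphi=(U+U^3)/2$, so $\varphi U>1$ and $\varphi>1$.

If $|L|=2$, then (8) gives $\varphi U=1$. If $|L|\ge3$, then
$$Q'_{a\bar a}(3)=\tfrac13-\tfrac2{15}U,\qquad Q'_{ab}(3)=\tfrac15U,\qquad Q'_{ab}(2)=\tfrac13U,$$
and (9) gives $\varphi U(1+\varphi^2)=2$. Again both are impossible. ∎

**Lemma 5.4.** *In the setting of Lemma 5.3, $\varphi_L=1$, and $\varphi_R=1$ if $R$ is settled.*

*Proof.* The clades are now known to be siblings on both trees.

Suppose $R=\{b\}$. If some taxon $y$ lies outside $L\cup R$, then $Q'_{ay}(2)=Q'_{by}(2)$, and (7) gives $\varphi_L=1$. Otherwise $Q_{a\bar a}(k)=Q'_{a\bar a}(k)=\pi_k$, and (6) with $k=4$ reads $\frac15=\frac29-\frac1{45}\varphi_L^6$. So again $\varphi_L=1$.

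Suppose $R$ is settled, with $c\in R$, and some $z$ lies outside $L\cup R$. The equation $Q_{az}(2,1)=Q_{cz}(1,2)$ holds on both trees, so $\varphi_L=\varphi_R=\varphi$. Let $f_k$ be the probability on $\psi'$ that two given leaves form a cherry, among $k$ leaves replacing $L$ and $R$. Note that $f_4\le\frac13$, since a leaf lies in at most one cherry. Apply Lemma 5.2 to $Q_{a\bar a}(2,2)=Q_{ac}(2,2)$ if $|L|=2$, and to $Q_{a\bar a}(3,1)=Q_{ac}(2,2)$ if $|L|\ge3$. This gives, respectively,
$$(1-\varphi)(1+\varphi f_3)=0,\qquad (1-\varphi)\big(1+\varphi+\varphi^2(1-3f_4)\big)=0.$$
Since $\varphi>0$, we get $\varphi=1$.

Finally, suppose $R$ is settled and $L\cup R=\mathcal X$. We may assume $|L|\ge3$. On both trees $Q_{ac}(2,2)=\frac13$, so $\varphi_L\varphi_R=1$. On both trees $Q_{ac}(3,2)=\frac15$, so $\frac15=\frac16+\frac1{30}\varphi_L^2$. Hence $\varphi_L=\varphi_R=1$. ∎

**Lemma 5.5.** *In the setting of Lemma 5.3, if $K=L\cup R\ne\mathcal X$, then $K$ is settled.*

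*Proof.* It remains only to show $\partial'_K=\partial_K$. Call the variables $X_E$ with $E\subsetneq K$ *inner*, and the others *outer*. The overlap fixes the inner variables, and the outer $X'$ depend only on the outer $X$. So $F_\psi=F_{\psi'}$ for all values of the inner variables.

Let $P$ be the common vector of cherry probabilities when all inner variables equal $1$. For $x,y\in K$, let $P^{xy}$ be the corresponding vector when $x$ and $y$ are forced to coalesce before entering the stem of $K$. If $\{x,y\}$ is a cherry of $\psi$, then $P^{xy}$ is obtained by setting its variable to $0$. Every other $P^{xy}$ is obtained from such a one by permuting $K$. Thus each $P^{xy}$ is the same for both trees.

The backward equation for the coalescent now gives
$$\partial_KP=\sum_{\{x,y\}\subset K}(P^{xy}-P)=\partial'_KP.$$
By Lemma 3.2, $P$ is generically an immersion in the outer variables. Hence $\partial_K=\partial'_K$. ∎

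We can now prove the main result.

**Theorem 5.6.** *Let $\psi$ be a rooted binary species tree on $n\ge5$ taxa, with one gene sampled per taxon. For generic $X\in(0,1)^{n-2}$, no other species tree on these taxa, binary or not, has the same cherry probabilities under the multispecies coalescent. That is, the $\binom n2$ probabilities $q_{xy}$ determine the rooted topology and all internal edge lengths.*

*Proof.* By Lemma 3.3, it suffices to show that every overlap is trivial. For $n=5$ this is done in Appendix A, so let $n\ge6$.

We maintain a partition of $\mathcal X$ into clades of $\psi$. Each block is a leaf, a cherry or a settled clade, and every cherry lies within a block. Initially the blocks are the cherries and the remaining leaves.

Choose two blocks $L,R$ that are siblings on $\psi$. They are not both leaves. Suppose one of them is a cherry. If the other has at most two taxa, Proposition 4.3 with the trees exchanged shows that they are siblings on $\psi'$. Proposition 4.3 itself then shows that the cherry is settled. If the other has at least three taxa, the cherry is settled by Proposition 5.1.

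So each of $L,R$ is a leaf or is settled. By Lemmas 5.3 and 5.4, they are siblings on $\psi'$, and their stem variables agree in the two trees. If $L\cup R=\mathcal X$, the overlap is trivial. Otherwise $L\cup R$ is settled by Lemma 5.5, and we merge the two blocks and repeat. ∎

**Corollary 5.7.** *For a binary species tree on $n\ge5$ taxa with generic edge lengths:*

1. *Split probabilities determine the rooted metric tree. This includes the 6-taxon trees left open in [ADR17].*
2. *Given independent gene trees observed without error, choose $\psi'$ and $X'\in[0,1]^{n-2}$ to minimize the Euclidean distance from $F_{\psi'}(X')$ to the observed cherry frequencies. This is a strongly consistent estimator of the rooted metric tree.*

*Proof.* Part 1 is immediate. For part 2, the frequencies converge almost surely to $F_\psi(X)$. The parameter space is compact, and every limit point of the estimates has image $F_\psi(X)$. By Theorem 5.6, it equals $(\psi,X)$. ∎

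The proof does not describe the exceptional edge lengths. We do not know whether Theorem 5.6 holds for all positive edge lengths.

## Appendix A. Five taxa

On five taxa every non-trivial split is a cherry. By [ADR17, Theorem 5.10], split probabilities determine a rooted 5-taxon topology for generic edge lengths. In an overlap, $X$ and $X'$ can be chosen simultaneously generic, so $\psi'=\psi$.

It remains to see that $F_\psi$ is injective on $(0,1)^3$. We use [ADR17, Table 2], writing $X,Y,Z$ for $e^{-x},e^{-y},e^{-z}$.

For $((((a,b){:}x,c){:}y,d){:}z,e)$, the equations
$$q_{ab}-q_{ac}=1-X,\qquad q_{ce}-q_{ae}=\tfrac13Y(1-X),\qquad q_{ae}=\tfrac16XY+\tfrac1{30}XY^3Z^6$$
give $X$, $Y$ and $Z$ in turn.

For $(((a,b){:}x,c){:}y,(d,e){:}z)$, the equations
$$q_{ab}-q_{ac}=1-X,\qquad q_{cd}-q_{ad}=\tfrac13YZ(1-X),\qquad q_{ac}=\tfrac13X-\tfrac2{15}XY^3Z$$
give $X$, $YZ$ and $Y^3Z$.

For $(((a,b){:}x,(d,e){:}y){:}z,c)$, we have
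$$6q_{ac}+9q_{ad}=X(2+Y),\qquad 6q_{cd}+9q_{ad}=Y(2+X),\qquad q_{ad}=\tfrac29XY-\tfrac1{45}XYZ^6.$$
The first two equations give $X-Y$. With $X-Y$ fixed, $X(2+Y)$ is strictly increasing in $X$. So $X$ and $Y$ are determined, and then so is $Z$. ∎

## Appendix B. Additional proofs

Here $n\ge6$. Put $p'=\pi_{n-2}$ and $\kappa=pp'+p-p'$. By Lemma 3.1, $\kappa<0$.

In both Proposition 4.2 and Proposition 5.1 we have a cherry $A=\{a,\bar a\}$, a disjoint clade $C$, and the set $Z=\mathcal X\smallsetminus(A\cup C)$. The maximal clades of $\psi$ contained in $Z$ will be called *side clades*. Let $\mathcal N$ be the space of tangent vectors that are supported on clades contained in $Z$, and whose arrays have all $r_x=0$.

Each proof shows that a linear system has only the zero solution. We first show that at the star point its solutions lie in $\mathcal N$. We then eliminate these by lengthening the stems of cherries slightly.

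### B.1. A second-order lemma

For the cherries $B\subseteq Z$ of $\psi$, choose positive numbers $\beta_B$ with distinct subset sums. Let $x_\tau$ be the point with $\lambda_B=\tau\beta_B$ for these cherries, and all other lengths zero.

**Lemma B.1.** *For $z\in Z$, let $g_z$ be the probability of $Sp(az)$ on a tree obtained from $\psi$ by deleting one taxon of $(A\cup C)\smallsetminus\{a\}$ and contracting the stems of some clades not contained in $Z$. Suppose $v_\tau\to v\in\mathcal N$ along a sequence $\tau\to0^+$. Suppose also that at $x_\tau$,*
$$v_\tau(q_{az}-q_{ay})=o(\tau),\qquad v_\tau(g_z-g_y)=o(\tau)$$
*whenever $y,z$ lie in the same side clade. Then $v=0$.*

*Proof.* Let $w$ be the array of $v$, and let $K$ be a side clade with $|K|\ge3$. For $z\in K$, let $P_j(z)$ be the probability that exactly $j$ coalescences occur on and below the stem of $K$, none of them involving $z$. It vanishes to order at least $j$ at the star point, and $P_0(z)$ does not depend on $z$.

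With $\delta_j=P_j(z)-P_j(y)$, we have
$$q_{az}-q_{ay}=\sum_{j\ge1}\gamma_j\delta_j,\qquad g_z-g_y=\sum_{j\ge1}\tilde\gamma_j\delta_j.$$
The conditional probabilities $\gamma_j,\tilde\gamma_j$ depend only on variables outside $K$. At the star point they equal $\pi_{n-j}$ and $\pi_{n-1-j}$. (If $|K|=3$ then $P_2=0$, and we assign these values to $\gamma_2$ and $\tilde\gamma_2$.)

At the star point, $v\gamma_1=v\tilde\gamma_1=0$. Indeed, by exchangeability each other side clade contributes a multiple of the sum of $w$ over its pairs, and this sum is zero. The hypotheses therefore reduce to
$$\gamma_1\,v_\tau\delta_1+\gamma_2\,v_\tau\delta_2=o(\tau),\qquad \tilde\gamma_1\,v_\tau\delta_1+\tilde\gamma_2\,v_\tau\delta_2=o(\tau).$$
The determinant tends to $\pi_{n-1}\pi_{n-3}-\pi_{n-2}^2$, which is nonzero by Lemma 3.1. So $v_\tau\delta_2=o(\tau)$. Hence, at the star point,
$$S(z)=\sum_{B\subset K}\beta_B\,\partial_B\,vP_2(z)$$
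is independent of $z\in K$.

We compute $S(z)$. At the star point, $\partial_B\partial_EP_2(z)=0$ if $z\in B$. If $z\notin B$ and $E\subseteq K$, it equals $\binom{|E\smallsetminus z|-1}2$ when $B\subseteq E$, and $\binom{|E\smallsetminus z|}2$ otherwise. The sum $\sum_{E\subseteq K}v_E\binom{|E\smallsetminus z|}2$ is the sum of $w$ over the pairs in $K\smallsetminus z$, which is zero. So for $z\notin B$ and $x\in B$,
$$\partial_B\,vP_2(z)=-\sum_{E\supseteq B}v_E\big(|E\smallsetminus z|-1\big)=w_{xz}-r_x=w_{xz}.$$

Suppose that for some clade $E\subseteq K$ with $|E|\ge3$, the common value $h$ of $w$ on the pairs joining its children $E_1,E_2$ is nonzero. Take $E$ minimal, and choose $z\in E_1$ and $y\in E_2$. Cherries outside $E$ contribute equally to $S(z)$ and $S(y)$. By minimality,
$$0=S(z)-S(y)=h\Big(\sum_{B\subseteq E_2}\beta_B-\sum_{B\subseteq E_1}\beta_B\Big).$$
Since $E$ contains a cherry, this contradicts the choice of the $\beta_B$.

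Thus $w$ vanishes except possibly on cherries of $\psi$. As all $r_x=0$, it vanishes there too. ∎

### B.2. Proof of Proposition 4.2

At a point of $\Pi$ with $\eta\neq0$, write a tangent vector as $v+\eta\sum e_E\partial_E$, where $v$ is tangent to $\Pi$ and $E$ runs over the separating clades. By (4), the conditions of the proposition imply
$$vH+\eta\sum e_E\,\partial_EH=0,\qquad vg+\sum e_E\,\partial_E\Delta+\mu g=0\tag{10}$$
for some scalar $\mu$. This is a linear system in $(v,e,\mu)$, with coefficients polynomial on all of $\Pi$. It suffices to find one point of $\Pi$ at which it has only the zero solution. We use the points $x_\tau$, where $\eta=0$.

**Claim.** *At the star point, (10) implies $v\in\mathcal N$, $e=0$ and $\mu=0$.*

Assume the claim, and suppose (10) has a solution of norm one at every $x_\tau$. Along a sequence $\tau\to0^+$, these converge to a solution $(v,0,0)$ at the star point, with $0\ne v\in\mathcal N$. For $y,z$ in the same side clade, both $g_z-g_y$ and $\partial_E(\Delta_z-\Delta_y)$ vanish at the star point, so they are $O(\tau)$ at $x_\tau$. Thus (10) supplies the hypotheses of Lemma B.1, and $v=0$, a contradiction.

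*Proof of the claim.* Let $w$ be the array of $v$, shifted by a constant so that $W=0$. Since $vH=0$, Lemma 3.2 gives
$$r_a=r_{\bar a}=0,\qquad w_{a\bar a}=0,\qquad w_{ay}=\alpha r_y.\tag{11}$$
Since $v$ is tangent to $\Pi$, we have $w_{cz}=w_{az}$ for $z\in Z$. Also $\sum_{z\in Z}r_z=-|C|r_c$. Summing the row of $c$ now shows that $r_c=0$ if $|C|=1$, and that $w_{c\bar c}=r_c$ if $|C|=2$.

To compute $vg$, apply Lemma 3.2 to the $(n-1)$-taxon tree defining $g$. Its array is the restriction of $w$, with $w_{c\bar c}$ replaced by $w_{ac}$ if $|C|=2$. The row sums are $0$ on $\{a\}\cup C$ and $(1-\alpha)r_z$ on $Z$, and the total is $-(1-\alpha)r_c$. Therefore
$$(1+p)\,vg_z=\kappa r_z-(p'-p)r_c,\qquad (1+p)\,vg_*=-(\kappa+p)r_c.\tag{12}$$

Let $J$ be the set of taxa of $Z$ that lie in a separating clade. Put $O=Z\smallsetminus J$ and $j=|J|$. For $z\in J$ we have $w_{az}=w_{ac}$, so $r_z=r_c$. The vectors $g$ and $\partial_E\Delta$ are constant on $O$, so by (10) and (12), $r_z$ has a constant value $r_O$ on $O$. Hence
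$$(j+|C|)\,r_c+|O|\,r_O=0.\tag{13}$$
If $|C|=1$ or $O=\emptyset$, it follows that all $r_x=0$.

Suppose instead that $|C|=2$ and $O\neq\emptyset$. At the star point $g_z=p$ and $g_*=1-p$. By Lemma 3.2,
$$\pm\partial_E\Delta+g=\Psi(1_{E\cap Z}),\qquad\text{where}\quad \Psi(u)_z=(1+p)u_z-p\sum_{y\in Z} u_y,\qquad \Psi(u)_*=2p\sum_{y\in Z} u_y .$$
So (10) says that $vg+\Psi(u)\in\mathbb Cg$ for some $u$ supported on $J$. Comparing each coordinate in $J$ with one in $O$ gives
$$(1+p)^2\sum_y u_y=-\kappa j\,(r_c-r_O).$$

Fix $z\in O$, and apply the functional $t\mapsto(1-p)t_z-p\,t_*$, which kills $g$. Since $p^2-(1-p)(p'-p)=\kappa$, its values on $(1+p)vg$ and $(1+p)\Psi(u)$ are
$$\kappa\big((1-p)r_O+(1+p)r_c\big)\qquad\text{and}\qquad \kappa pj\,(r_c-r_O).$$
Their sum is zero, so
$$r_c+r_O+p(j+1)(r_c-r_O)=0.$$
As $|O|=n-4-j$, this equation and (13) have a nonzero common solution only if
$$\big(2-(n-2)p\big)(j+1)=n-4.$$
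Put $m=n-1$. Using (3) and $m(m-1)(m-2)-6=(m-3)(m^2+2)$, the condition becomes
$$4(j+1)=3(m-3)+\frac{18}{m^2+2}.$$
The right side is not an integer for $m\ge5$. So all $r_x=0$ in this case too.

It follows that every entry of $w$ involving a taxon of $A\cup C$ is zero. One such entry belongs to a pair separated by the root, so the shift was zero, and $v\in\mathcal N$. Finally $vg=0$ by (12), so Lemma 4.1 gives $e=0$ and $\mu=0$. ∎

### B.3. Proof of Proposition 5.1

Let $C$ be the settled sibling of $A$, and put $v=\partial'_A-\partial_A$. Then $vH=0$, and $v_E=0$ for $E\subsetneq C$. The field $v$ commutes with $\partial_E=\partial'_E$ for all $E\subseteq C$, so its coefficients do not depend on those variables. With the other variables fixed, $vH=0$ is thus a polynomial identity in the $X_E$ for $E\subseteq C$.

We use two specializations. First, set all these variables to $1$. Second, set the variable of one cherry $\{c,\bar c\}\subset C$ to $0$, and the rest to $1$. Let $g_y$ denote the probability of $Sp(ay)$ on the tree with $c$ deleted and the edges strictly inside $C$ contracted. At $X_C=1$ we obtain
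$$vH=0,\qquad vg_y=0\quad(y\ne a,c).\tag{14}$$
The equation for $y=\bar c$ follows by symmetry from that for a third taxon of $C$.

Regard (14) as a linear system for vectors $v$ with $v_E=0$ for $E\subsetneq C$. Its coefficients are polynomial in the variables outside $C$. It suffices to show that at one point it has only the zero solution. As before, Lemma B.1 reduces this to showing that its solutions at the star point lie in $\mathcal N$.

Let $w$ be the array of such a solution, shifted so that $W=0$. Then (11) holds. Now apply Lemma 3.2 to the restriction of $w$ to $\mathcal X\smallsetminus\{c\}$, shifted to have total zero. Its $a\bar a$ entry must vanish. As $w_{a\bar a}=0$ already, the second shift is zero. The restriction has total $-r_c$, so $r_c=0$, and
$$w_{ay}=\frac{p'}{1+p'}\,(r_y-w_{cy})\qquad(y\neq a,c).$$

For $y\in Z$ we have $w_{cy}=w_{ay}=\alpha r_y$, and the equation becomes $\kappa r_y=0$. For $y\in C\smallsetminus\{c\}$ we have $r_y=r_c=0$, and the equation gives $w_{cy}=0$. So all row sums vanish, as do all entries involving $A\cup C$. As in the proof of the claim, $v\in\mathcal N$. ∎
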